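# Preferences Single-Peaked on a Tree: A Short Proof of the Sample Bound for Tree Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

When preferences are single-peaked on a tree, a random sample of votes reveals information about that tree. Sliwinski and Elkind showed that a simple algorithm recovers any tree on $m$ candidates, with probability at least $1-\delta$, from $2m(2\log m+\log\frac1\delta)$ uniformly random votes. We give a shorter, self-contained proof, for the same algorithm and with the same constants. The original argument develops an exact sampler and follows its execution step by step. Ours only counts the ways of reinserting one candidate into the votes.

## 1 Introduction

Group decisions are often easier to make when voters' rankings share some structure. The classic example is single-peakedness on a line [Black, 1948]. Demange [1982] extended this notion to trees and showed that weak Condorcet winners still exist. On suitable trees, some hard committee selection problems also become tractable [Yu *et al.*, 2013; Peters and Elkind, 2016].

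To benefit from a tree, one has to find it. Trick [1989] showed how to construct a tree consistent with a given list of votes, and Peters and Elkind [2016] encoded all such trees in an *attachment digraph*. Sliwinski and Elkind [2019] asked how many random votes are needed to single out the tree that generated them. Their main result (Theorem 10 in their paper) states that, for $m$ candidates, $2m(2\log m+\log\frac1\delta)$ votes suffice with probability at least $1-\delta$, if the choices left open by the digraph are resolved by Borda scores. Kraiczy and Elkind [2022] later studied the corresponding question for a line.

The only proof of this theorem that we know of is the original one, which is presented as a sketch and has two stages. The first justifies a sampler that generates a uniform vote from the top down, by comparing it with a second sampler that repeatedly merges paths (Lemmas 1–3 and Algorithms 1–2 in that paper). The second runs an auxiliary process alongside the sampler (Algorithm 6) and bounds its chance of surviving a random number of dependent trials.

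**Our contribution.** We replace both stages with one count. To test whether a candidate $c$ may be attached incorrectly, we fix the order of all *other* candidates in every vote. Each vote then has at most $m$ equally likely completions, and the error probability is bounded by a product of fixed numbers, one per vote. No sampler, enumeration formula or sequential process is needed. We also prove directly what we use about the attachment digraph, so the proof depends on no outside result.

Several ingredients are borrowed. From Sliwinski and Elkind we keep the union bound over pairs of candidates, the event associated with a pair, and inequality (1) below. The induction in Lemma 3 is the leaf-removal argument of Trick [1989]. Conditioning on all elements but one is a standard device for random linear extensions of posets [see, e.g., Aires and Kahn, 2025]. What is new is its use here, in Lemma 2.

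## 2 Preliminaries

Let $C$ be a set of $m$ candidates. A *vote* $v$ is a ranking of $C$. We write $v[k]$ for its $k$-th candidate and $v{\upharpoonright}_{C'}$ for its restriction to $C'\subseteq C$. A *profile* is a non-empty list of votes $V=(v_1,\dots,v_n)$. The *Borda score* $B_v(c)$ counts the candidates below $c$ in $v$, and $B_V(c)=\sum_i B_{v_i}(c)$. Logarithms are natural.

Let $T$ be a tree with vertex set $C$, and let $T[C']$ denote the subgraph induced by $C'$. A vote $v$ is *single-peaked on $T$* if every initial segment $\{v[1],\dots,v[k]\}$ is connected in $T$. By induction on $k$, this is equivalent to the following condition:

$$\text{every candidate other than } v[1] \text{ is ranked below one of its neighbours in } T. \tag{$*$}$$

A profile is single-peaked on $T$ if all its votes are. We write $\mathcal U(T)$ for the uniform distribution on the votes that are single-peaked on $T$.

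## 3 Tree Identification

In this section we recall the algorithm of Sliwinski and Elkind and then prove their bound.

**Attachment digraph.** For a vote $v$ and a candidate $c$, let

$$A(v,c)=\begin{cases}\{x: v \text{ ranks } x \text{ above } c\} & \text{if } c\ne v[1],\\ \{v[2]\} & \text{if } c=v[1].\end{cases}$$

**Algorithm 1** Guess the tree from a profile $V$

```
 1: C' ← C;  E' ← ∅
 2: while |C'| ≥ 3 do
 3:     L ← the set of candidates ranked last in v↾C' for some v in V
 4:     for each c in L do
 5:         PP(c) ← intersection of A(v↾C', c) over all v in V
 6:         if PP(c) is empty then fail
 7:         pick f in PP(c) with the lowest B_V(f); add the edge cf to E'
 8:     C' ← C' \ L
 9: if |C'| = 2 then add the edge joining its two members to E'
10: return (C, E')
```

Ties in line 7 are broken arbitrarily. The attachment digraph has an arc from $c$ to each of its *potential parents*, the members of $PP(c)$. Sliwinski and Elkind first build this digraph, joining its sinks if there are two, and then keep at each non-sink an arc whose head has the lowest Borda score (their Algorithms 4 and 5). These choices do not affect the construction of the digraph, so Algorithm 1 is the same procedure written as a single loop.

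**Intuition.** Suppose that $c$ should be attached to $p$, but the algorithm prefers $f$. Then $f$ is always above $c$, yet on average it is no higher than $p$. So the profile contains votes of the form

$$\cdots\ p\ \ \square\ \ x\ \ \square\ \ y\ \ \square\ \ f\ \cdots\ c\ \cdots$$

with many slots $\square$ between $p$ and $f$ in total. Candidate $c$ was just as likely to occupy any one of these slots as its actual position, and it is improbable that it missed them all.

**Analysis of the algorithm.** Fix the tree $T$. We call an ordered pair $(c,f)$ of distinct candidates *misleading* in a profile $V$ if $c$ has a neighbour $p\ne f$ in $T$ such that

- every vote in $V$ ranks both $p$ and $f$ above $c$, and
- $B_V(f)\le B_V(p)$.

We first check that the slots in the picture are available to $c$.

**Lemma 1.** *Let $v$ be single-peaked on $T$, and let $p$ be a neighbour of $c$. Moving $c$ upwards in $v$ to a position that is still below $p$ gives a vote that is single-peaked on $T$.*

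*Proof.* The top candidate is unchanged, $c$ stays below $p$, and every other candidate stays below all candidates that were above it. Thus $(*)$ still holds. □

The next lemma is the heart of the proof.

**Lemma 2.** *Let $V$ consist of $n$ independent votes from $\mathcal U(T)$. Then each pair $(c,f)$ is misleading in $V$ with probability at most $e^{-n/(2m)}$.*

*Proof.* Partition the $n$-vote profiles that are single-peaked on $T$ into classes, putting two profiles together if they become identical when $c$ is deleted. It suffices to prove the bound conditionally on each class. We may assume that the class contains a profile $W=(w_1,\dots,w_n)$ in which $(c,f)$ is misleading, since otherwise the conditional probability is $0$. Fix such a $W$ and a corresponding neighbour $p$.

The class is $S_1\times\dots\times S_n$, where $S_i$ is the set of votes that are single-peaked on $T$ and agree with $w_i$ on $C\setminus\{c\}$. Conditionally on the class, the votes $v_i$ are therefore independent, and $v_i$ is uniform on $S_i$. As $c$ has only $m$ possible positions, $|S_i|\le m$.

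Let $g_i=B_{w_i}(p)-B_{w_i}(f)$ and $d_i=\max\{g_i,0\}$. The $g_i$ are non-zero integers with a non-negative sum, so

$$\sum_{i=1}^n d_i=\frac12\sum_{i=1}^n\bigl(|g_i|+g_i\bigr)\ge\frac n2. \tag{1}$$

If $d_i>0$, then $w_i$ ranks $p$ above $f$ above $c$, with exactly $d_i$ slots between $p$ and $f$. By Lemma 1, moving $c$ into these slots gives $d_i$ distinct members of $S_i$ that rank $c$ above $f$. For $(c,f)$ to be misleading in $V$, every $v_i$ must rank $f$ above $c$. The conditional probability of this is at most

$$\prod_{i=1}^n\Bigl(1-\frac{d_i}{m}\Bigr)\le\exp\Bigl(-\frac1m\sum_{i=1}^n d_i\Bigr)\le e^{-n/(2m)}. \qquad\square$$

It remains to verify that misleading pairs are the only source of error.

**Lemma 3.** *If $V$ is single-peaked on $T$ and no pair is misleading in $V$, then Algorithm 1 returns $T$.*

*Proof.* We show that the **while** loop preserves the following invariant: $T[C']$ is a tree, and $E'$ consists of the edges of $T$ that are not in $T[C']$. This holds initially.

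Consider an iteration. Connected sets in a tree have connected intersections, so each restricted vote $v{\upharpoonright}_{C'}$ is single-peaked on $T[C']$. Let $c\in L$. Then $C'\setminus\{c\}$ is an initial segment of a restricted vote and hence connected, so $c$ is a leaf of $T[C']$. Let $p$ be its only neighbour there. By $(*)$, each restricted vote either ranks $p$ above $c$, or ranks $c$ first and $p$ second. Thus $p\in PP(c)$, and line 6 does not fail.

Suppose that line 7 picks $f\ne p$. Then $|PP(c)|\ge2$, so no restricted vote ranks $c$ first, and hence every vote ranks both $p$ and $f$ above $c$. Also $B_V(f)\le B_V(p)$ by the choice of $f$. So $(c,f)$ is misleading, a contradiction.

The iteration therefore deletes a non-empty set of leaves from a tree with at least three vertices, and records exactly the edges incident to them. This preserves the invariant. When the loop ends, $T[C']$ is a single vertex or a single edge, and in the latter case line 9 adds that edge. □

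Lemmas 2 and 3 now give the theorem.

**Theorem 4** (Sliwinski and Elkind, 2019, Theorem 10)**.** *Let $T$ be a tree with $m$ vertices, let $\delta>0$, and let $\alpha\ge2\log m+\log\frac1\delta$. Given $n\ge 2m\alpha$ independent votes from $\mathcal U(T)$, Algorithm 1 returns $T$ with probability at least $1-\delta$.*

*Proof.* By Lemma 3, the algorithm returns $T$ unless some pair is misleading. There are fewer than $m^2$ pairs, so by Lemma 2 this has probability at most $m^2e^{-n/(2m)}\le m^2e^{-\alpha}\le\delta$. □

## 4 Conclusions

The sample bound for tree recognition follows from one local property of single-peaked votes: a candidate may move up as long as it stays below a neighbour.

The proof uses uniformity only within the sets $S_i$, so it extends to other distributions. Suppose that the votes are independent, each with its own distribution on the votes single-peaked on $T$. Suppose also that, in each distribution, any two such votes that differ by moving one candidate have probabilities within a factor $K$ of each other. Then every member of $S_i$ has conditional probability at least $1/(Km)$, and the same argument shows that $2Km\alpha$ votes suffice.
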